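# Memory–Sample Trade-offs for Nonconvex Variance Reduction and Stochastic ADMM: Near-Tight Bounds for Arbitrary Snapshot and Table Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum speeds up variance-reduced stochastic ADMM on convex problems, and it has been asked whether the same holds without convexity. We show that the worst-case cost is governed by memory. Consider an average of an even number $n$ of $L$-smooth functions on $\mathbb R^d$ with initial gap at most $\Delta$. A *snapshot method* evaluates each uniformly drawn component at one new point, and may also use all component gradients at snapshots, each of which costs $n$. Its computations are arbitrary, but its working memory is $Md$ bits, with $1\le M\le n$. Suppose that $L\Delta/\varepsilon^2\ge C\sqrt n$ and that $d$ exceeds a fixed polynomial in $n$ and $L\Delta/\varepsilon^2$. We prove that every such method needs
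$$\Omega\big(\min\{n^{2/3},\,n^{3/4}M^{-1/4}\}\,L\Delta/\varepsilon^2\big)$$
component gradients to find an $\varepsilon$-stationary point. Without access to past snapshots, the bound is $\Omega(nM^{-1/2}L\Delta/\varepsilon^2)$. No linear-span assumption is made. Both bounds are attained up to logarithmic factors once $M$ is at least polylogarithmic. The matching estimator also gives a faster SVRG-ADMM for convex regularizers under the usual range condition. The main tool is a new inequality for bounded-memory estimation from data that can be drawn more than once.

## I. Introduction

Structured learning problems often take the form
$$\min_{x\in\mathbb R^d,\;y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c,\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
with smooth, possibly nonconvex losses $f_i$ and a convex regularizer $g$. One example is classification with the sigmoid loss and a graph-guided fused lasso penalty, where $g$ is an $\ell_1$ norm and the constraint is $y=Ax$. When $n$ is large, the main cost is the number of component gradients evaluated.

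### A. Related work

Stochastic ADMM alternates a minimization in $y$, a stochastic gradient step in $x$, and a multiplier update. SVRG-ADMM uses the estimator of [2],
$$\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla f(\tilde x),\tag{2}$$
where $i$ is uniform and $\tilde x$ is a snapshot. For nonconvex losses it has cost $O(n+n^{2/3}/\varepsilon^2)$, with or without the constraint [3]–[5]. SAGA [6] replaces the snapshot by a table of $n$ gradients and has the same guarantee [5].

Katyusha momentum [7] accelerates (2) on convex problems, including within ADMM [8]. Zeng, Wang, Bai and Shen [1] study the resulting method, ASVRG-ADMM, for nonconvex (1). They state an $O(1/T)$ rate, of the same order as without momentum, and a linear rate under a Kurdyka–Łojasiewicz (KL) condition. They observe a speedup in experiments and leave a better theoretical rate as future work.

Recursive estimators reach $O(n+\sqrt n/\varepsilon^2)$ by evaluating one sample at two recent iterates [5], [9], [10]. This is optimal for unrestricted methods, under mean-squared smoothness [9], [11] and under individual smoothness [12]. Related bounds hold under the Polyak–Łojasiewicz (PL) condition [12], [13]. These lower bounds also apply to recursive estimators, so they cannot explain the gap between $n^{2/3}$ and $\sqrt n$.

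The role of memory in optimization was raised in [14]. Lower bounds in terms of bits are known for nonsmooth convex minimization [15], [16] and for regression from fresh samples [17]. In a finite sum the samples recur, and a method can compress what it has seen for later use. This leads to two questions.

**Q1.** Can momentum, or any other low-memory processing of (2), improve the factor $n^{2/3}$?

**Q2.** How does the best achievable cost depend on the number of bits stored?

An answer should allow nonlinear operations, since practical methods use thresholding, coordinatewise step sizes and quantization.

**Table I.** Leading factor of $1/\varepsilon^2$ in the gradient cost.

| Result | Access to a sample | Memory | Factor |
|---|---|---|---|
| SVRG-ADMM [5] | one point and a snapshot | $O(1)$ vectors | $O(n^{2/3})$ |
| SAGA-ADMM [5] | one point | $n$ vectors | $O(n^{2/3})$ |
| SPIDER-ADMM [5] | two points | $O(1)$ vectors | $O(\sqrt n)$ |
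| Lower bound [12] | unrestricted | unlimited | $\Omega(\sqrt n)$ |
| **Theorems 1–2** (large $d$) | one point and snapshots | $Md$ bits | $\tilde\Theta(\min\{n^{2/3},n^{3/4}M^{-1/4}\})$ |
| **Theorems 1–2** (large $d$) | one point | $Md$ bits | $\tilde\Theta(n/\sqrt M)$ |

### B. Contributions

The lower bounds below hold for independent uniform sampling, even $n$, small $\varepsilon$ and polynomially large $d$.

- **(C1)** We prove the lower bounds in Table I for arbitrary randomized methods, with every component $L$-smooth. In particular, no snapshot method with at most $n^{1/3}d$ bits improves the factor $n^{2/3}$. This answers Q1. The same factors multiply the condition number in the cost of reducing the gap of a PL function by a constant factor.
- **(C2)** We prove a streaming inequality, Lemma 1. It shows that, for estimating a masked sum, $Md$ arbitrary bits are worth no more than $O(M)$ stored samples.
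- **(C3)** We match the lower bounds up to logarithms when $M$ is at least polylogarithmic, which answers Q2. We also carry the matching estimator over to (1) under the range condition.

Several ideas come from earlier work. Randomly rotated chains are from [18], and a weak signal spread over all components is used in [12]. Memory limits on exploiting repeated samples appear in distribution testing [19]. The conditioning in Lemma 1 is related to the pinning lemma [20]. The upper bound combines nested variance reduction [21] with partial SAGA tables, and its ADMM potential follows [22], [23].

**Synopsis:** Section II defines the model. Section III develops the matching algorithm. Section IV states the lower and upper bounds, and Section V concludes. The proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $P_X$ is the orthogonal projection onto $X$, and $[n]=\{1,\dots,n\}$. We write $f^*=\inf f$, and $I(\cdot\,;\cdot)$ is mutual information in nats. The symbols $C,c_0,c_1,c_2$ denote positive absolute constants, and $C$ may change from line to line. We set
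$$\Gamma_{\rm snap}(n,M)=\min\{n^{2/3},n^{3/4}M^{-1/4}\},\qquad \Gamma_{\rm tab}(n,M)=n/\sqrt M .$$

## II. Preliminaries

### A. Basic Assumptions and Definitions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $f(0)-f^*\le\Delta$.

**Assumption 3.** The function $g$ is proper, closed and convex. The optimal value $F^*$ of (1) is finite, and the $y$-subproblems in (4) have minimizers. Moreover, $A\ne0$ and $\operatorname{Im}B\cup\{c\}\subseteq\operatorname{Im}A$.

Assumption 3 is used only in Theorem 3. Let $\sigma_A$ be the least positive eigenvalue of $AA^T$, and let $\kappa_A=\|A\|^2/\sigma_A$.

**Definition 1 (KKT residual).** If $B^T\lambda\in\partial g(y)$, set
$$\mathcal R(x,y,\lambda)=\|\nabla f(x)-A^T\lambda\|^2+\frac{L^2}{\sigma_A}\|Ax+By-c\|^2 .$$

For $A=I$, $B=-I$, $c=0$ and $g=0$, we have $\mathcal R\ge\|\nabla f(x)\|^2$. Lower bounds for making $\nabla f$ small therefore apply to (1).

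**Definition 2 (PL condition).** The function $f$ is $\mu$-PL if $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere. This is a global KL inequality with exponent $1/2$.

**Definition 3 (methods with $S$ bits).** A method has a random seed, a state in $\{0,1\}^S$ that starts at zero, and a read-only archive that starts empty. In each round it uses these to name a point $x$ and choose one of three actions.

- A *sample call* costs $1$. A fresh uniform $i\in[n]$ is drawn, and the reply is $(i,f_i(x),\nabla f_i(x))$.
- A *full call* costs $n$. The reply is $x$ together with $(f_i(x),\nabla f_i(x))$ for all $i$.
- The method stops and outputs $\hat x=x$.

The next state is a function of the seed, state, archive and reply. All these rules are arbitrary measurable maps. In a **snapshot method**, the replies to full calls are added to the archive. In a **table method**, the archive stays empty. The seed and the archive do not count toward $S$.

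**Remark 1.** Finite-precision SVRG-ADMM and ASVRG-ADMM are snapshot methods, and SAGA-ADMM is a table method. A method that stores $k$ vectors with $w$ bits per entry has $M=S/d=kw$. Mini-batches drawn with replacement, restarts, adaptive parameters and sketches are all allowed. SPIDER and random reshuffling are outside the model.

## III. Developments of SVRG-ADMM with Partial Tables

If an index is drawn again while its old gradient is still stored, the method obtains a gradient difference between two recent points. Algorithm 1 uses such repetitions on dyadic time scales.

Fix an integer $1\le m\le n/2$. Let $\lfloor s\rfloor_2$ denote the largest power of two not exceeding $s$. The snapshot version uses
$$P=\big\lfloor\max\{n^{1/3},(nm)^{1/4}\}\big\rfloor_2,\qquad 2^h=\big\lfloor\max\{1,(m^3/n)^{1/4}\}\big\rfloor_2 .$$
The table version uses $P=2^h=\lfloor\sqrt m\rfloor_2$. For $0\le k<h$, table $k$ has size $m_k=\min\{m,2^k\lceil\sqrt n\rceil\}$.

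**Algorithm 1.** Given $x_0$ and $\lambda_0$, perform the following two updates for $t=0,1,\dots$.

### A. Update of the Gradient Estimator

1. If $P$ divides $t$, set $\tilde x=x_t$ and $v_t=\nabla f(x_t)$.
2. Otherwise, if $2^h$ divides $t$, let $v_t$ be the mean of $P^2$ independent copies of (2) at $x_t$.
3. Otherwise, let $2^k$ be the largest power of two dividing $t$. Make sample calls at $x_t$ until a set $\mathcal I_t$ of $4^k$ distinct indices from table $k$ has been drawn. Set
$$v_t=v_{t-2^k}+4^{-k}\sum_{i\in\mathcal I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-2^k})\big).\tag{3}$$

Then refill every table $k<h$ for which $2^{k+1}$ divides $t$. To do so, make fresh sample calls at $x_t$ until $m_k$ distinct indices have appeared. Store these indices, their gradients and $v_t$.

### B. Update of the Primal and Dual Variables

With $\mathcal L_\rho=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2$, set
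$$\begin{aligned}
y_{t+1}&\in\arg\min_y\mathcal L_\rho(x_t,y,\lambda_t),\\
x_{t+1}&=x_t-\eta\big[v_t-A^T\lambda_t+\rho A^T(Ax_t+By_{t+1}-c)\big],\\
\lambda_{t+1}&=\lambda_t-\rho(Ax_{t+1}+By_{t+1}-c).
\end{aligned}\tag{4}$$

**Remark 2.** For $m\le n^{1/3}$, the snapshot version is mini-batch SVRG-ADMM. For $A=I$, $B=-I$, $c=0$ and $g=0$, the update is $x_{t+1}=x_t-\eta v_t$, and neither $y$ nor $\lambda$ needs to be stored.

## IV. Complexity Analysis

The lower bound is proved in three steps.

- We bound how well a method with limited memory can estimate a sum of vectors that are hidden by persistent masks.
- We construct a finite sum on which progress requires solving many such estimation problems in sequence.
- We arrange these problems in blocks with independent masks, so that one snapshot helps in only one block.

### A. A Streaming Inequality

**Lemma 1.** Let $\zeta_j,\xi_j$ $(j\in[\nu])$ be independent $\mathcal N(0,I/d)$ vectors. Let $j_1,j_2,\dots$ be independent uniform indices in $[\nu]$, independent of these vectors. Let $W_0,W_1,\dots$ take values in a finite set $\mathcal S$. Suppose that $W_0$ is a function of $(\xi_j)_j$, and that $W_t$ is a function of $t$, $W_{t-1}$, $j_t$ and
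$$\big(P_X\zeta_{j_t},\ \xi_{j_t}+a\zeta_{j_t}\big).\tag{5}$$
Here the subspace $X$ and the number $a$ are determined by $(t,W_{t-1})$, with $\dim X\le2$ and $|a|\le1/K$. Then, for every integer $0\le N\le\nu/16$ and every map $U$ from $\mathcal S$ to the unit ball,
$$\mathbb E\Big\langle U(W_N),\sum_j\zeta_j\Big\rangle\le10\sqrt{N\Big(\frac1{K^2}+\frac1d+\frac{\ln((N+1)|\mathcal S|)}{\nu d}\Big)} .$$

*Proof.* See Appendix A.

The term $1/K^2$ corresponds to averaging the masks away. The last term corresponds to storing samples and cancelling their masks when they recur. The difficulty is that a state may hold information that becomes readable only after a later sample arrives. The proof handles this by conditioning on the data of all indices that will be drawn in the future.

### B. The Hard Instance

Let $n=2\nu$. Fix an integer $K\ge1$, an even integer $R\ge2$, and $\kappa\in[1/25,\sqrt n/25]$. There are $H=R(K+1)$ *levels*, split into $R$ consecutive blocks of equal size. The first level $\ell_r$ of block $r$ is *long* and has length $Z_{\ell_r}=K+1$. The other $K$ levels are *short* and have length $Z_\ell=2$.

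Draw a uniformly random orthonormal family $w_1,\dots,w_H$. Independently, draw independent $\mathcal N(0,I/d)$ vectors $\theta_\ell,\zeta_{\ell,j},\xi_{r,j}$ for $\ell\in[H]$, $r\in[R]$ and $j\in[\nu]$. We call the $\xi_{r,j}$ *masks*. Put
$$Y_{\ell,j}=\theta_\ell+\kappa\zeta_{\ell,j},\qquad p_\ell=\frac1\nu\sum_jY_{\ell,j}.$$

Define $\psi_\ell$ and $\phi_\ell$ by $\psi_\ell(0)=0$ and
$$\psi_\ell'(s)=\begin{cases}s,&s\le0,\\-\min\{s,1,Z_\ell-s\},&s\ge0,\end{cases}\qquad \phi_\ell(s)=\frac{s^2}2-\psi_\ell(s).$$
Then $\phi_\ell$ vanishes on $(-\infty,0]$, and $\phi_\ell'$ is $2$-Lipschitz with values in $[0,Z_\ell]$. The critical points of
$$b(x)=\tfrac12\|x\|^2-\sum_\ell\phi_\ell(\langle w_\ell,x\rangle)$$
are the *vertices* $q=\sum_\ell\epsilon_\ell Z_\ell w_\ell$ with $\epsilon\in\{0,1\}^H$. Write
$$q^\ell=\sum_{k<\ell}Z_kw_k,\qquad q^*=q^{H+1},\qquad\Lambda=\|q^*\|.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1/2]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le3$. Let $\delta=1/16$ and $\gamma=2^{-13}/H$. For a vertex $q\ne q^*$, let $\ell$ be its first level with $\epsilon_\ell=0$. With $u=x-q$, define
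$$G_{q,j}(x)=\delta\,\chi(\|u\|)\langle Y_{\ell,j},u\rangle+\frac\delta{64}\,\chi\Big(\frac{4\|u-\delta p_\ell\|}{\delta}\Big)\langle w_\ell,u-\delta p_\ell\rangle .\tag{6}$$
The first term is the *tilt*. On average over $j$, it moves the critical point to about $q+\delta p_\ell$. The second term is the *kick*. It removes that critical point and reveals $w_\ell$.

Finally, let $\omega(z,s)=zs\big(1-\chi(\sqrt{z^2+s^2})\big)$ and
$$\Phi(x)=\sum_\ell\phi_\ell(\langle w_\ell,x\rangle-\gamma),\qquad\Xi_j(x)=\sum_r\omega\big(\langle w_{\ell_r},x\rangle,\langle\xi_{r,j},x\rangle\big).$$
The $n$ components are
$$f_{j,\pm}(x)=\tfrac12\|x\|^2-\chi\Big(\frac{\|x\|}{16\Lambda}\Big)\big(\Phi(x)\pm\kappa\,\Xi_j(x)\big)-\sum_{q\ne q^*}G_{q,j}(x).\tag{7}$$
The masks cancel in their mean $f$.

From now on, $d\ge(nH)^C$ for a sufficiently large $C$. Let $\Pi$ be the projection onto $\operatorname{span}(w_1,\dots,w_H)$. Let $\mathcal G$ be the event that, for all $\ell$ and $j$,
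$$\big|\|\theta_\ell\|-1\big|\le0.01,\quad\|p_\ell-\theta_\ell\|\le0.09,\quad\|\Pi p_\ell\|\le2^{-8},\quad\|\zeta_{\ell,j}\|\le2,\quad\big\|[\xi_{1,j},\dots,\xi_{R,j}]\big\|\le2 .$$
We have $\kappa/\sqrt\nu<0.06$, so Gaussian concentration and a union bound give $\mathbb P(\mathcal G)\ge0.99$.

**Lemma 2.** On $\mathcal G$, the following hold.

(i) Every component has a $C\kappa$-Lipschitz gradient, and $f(0)-f^*\le3RK$.

(ii) $f-f^*\le CRK\|\nabla f\|^2$ everywhere.

(iii) Suppose that $\|x\|\ge16\Lambda$, or that $|\langle w_\ell,x\rangle|\le\gamma$ for all $\ell>H/2$. Then $\|\nabla f(x)\|\ge2^{-11}$ and $f(x)-f^*\ge RK/2$.

*Proof.* See Appendix B.

Let $f^{[\ell]}_{j,\pm}$ be obtained from (7) by keeping only

- the terms of $\Phi$ with level less than $\ell$,
- the terms of $\Xi_j$ with $\ell_r<\ell$, and
- the terms $G_{q,j}$ with $q\in\operatorname{span}(w_1,\dots,w_{\ell-1})$.

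The *staged run* of a method starts in stage $1$ and is cut off before its cost exceeds $nH$. Calls in stage $\ell$ are answered using $f^{[\ell]}$. For $\ell\le H$, a call at $x$ *passes* if $\|x-q^\ell-\delta p_\ell\|<\delta/4$. Stage $\ell+1$ begins after the reply to such a call.

A point named in stage $\ell$ is *blind* if its norm is at least $16\Lambda$, or if its inner products with all $w_k$ $(k\ge\ell)$ and all $\xi_{r,j}$ $(\ell_r\ge\ell)$ are at most $\gamma$ in absolute value.

A short stage is *$N$-cheap* if it is completed with at most $N$ sample calls and no full call. For snapshot methods, we also require that no full call was made in an earlier short stage of the same block.

**Lemma 3.** Consider a snapshot or table method with $Md$ bits, where $M\ge1$.

(i) With probability at least $0.98$, the event $\mathcal G$ holds, every named point is blind, and the staged run agrees with the true run up to the cutoff.

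(ii) If $N\le\min\{n/32,\ c_1\kappa^2/(K^{-2}+M/n)\}$, then every short stage $\ell$ satisfies
$$\mathbb P(\mathcal G\text{ holds and stage }\ell\text{ is }N\text{-cheap})\le0.01 .$$

*Proof.* See Appendix C.

### C. The Lower Bound

**Theorem 1 (memory–sample lower bound).** Let $n$ be even, $1\le M\le n$, $\Theta\ge C\sqrt n$ and $d\ge(n\Theta)^C$. Consider a snapshot or table method with $Md$ bits, and let $\Gamma$ be $\Gamma_{\rm snap}(n,M)$ or $\Gamma_{\rm tab}(n,M)$ accordingly. Suppose that its cost is at most $c_0\Gamma\Theta$.

(i) If $\Theta=L\Delta/\varepsilon^2$, there is a finite sum satisfying Assumptions 1–2 on which $\|\nabla f(\hat x)\|>\varepsilon$ with probability at least $0.9$.

(ii) If $\Theta=L/\mu$, there is a $\mu$-PL finite sum satisfying Assumptions 1–2 on which $f(\hat x)-f^*\ge\Delta/6$ with probability at least $0.9$.

*Proof.* See Appendix D.

**Remark 3.** In this regime, every implementation of ASVRG-ADMM with at most $n^{1/3}d$ bits has worst-case cost $\Omega(n^{2/3}L\Delta/\varepsilon^2)$. This holds however its momentum, step sizes, penalties and epochs are chosen. Reaching the factor $O(\sqrt n)$ requires $\Omega(nd)$ bits in either model.

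### D. Matching Upper Bounds

**Lemma 4.** Under Assumption 1, suppose that each $x_{t+1}$ is a function of the indices entering $v_0,\dots,v_t$. Then the estimator of Section III satisfies
$$\sum_{t\le T}\mathbb E\|v_t-\nabla f(x_t)\|^2\le(h+1)L^2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2 .$$
It stores $O(m\log n)$ vectors and indices. The expected cost of $T$ iterations is $O\big((n+T\,\Gamma(n,m))\log n\big)$, where $\Gamma$ corresponds to the version used.

*Proof.* See Appendix E.

**Theorem 2 (tightness).** Let $\Theta=L\Delta/\varepsilon^2\ge1$ and $C\log^2(nd\Theta)\le M\le n$. In each of the two models there is a method with $Md$ bits and cost
$$O\big((n+\Gamma(n,M)\,\Theta)\log^3(nd\Theta)\big)$$
that, under Assumptions 1–2, achieves $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

*Proof.* See Appendix F.

For a $\mu$-PL function, the choice $\varepsilon^2=\mu\Delta/4$ gives a gap of at most $\Delta/8$. In the common range of the two theorems, both parts of Theorem 1 are therefore tight up to logarithms.

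For the constrained problem, define
$$E_t=\frac{\|x_{t+1}-x_t\|^2}\eta+\frac{\|\lambda_{t+1}-\lambda_t\|^2}\rho,\qquad\Psi_t=\mathcal L_\rho(x_t,y_t,\lambda_t)+4\kappa_AE_{t-1}.$$

**Theorem 3 (ADMM).** Let Assumptions 1 and 3 hold. Run Algorithm 1 in exact arithmetic with
$$\eta=\frac1{200\kappa_AL\sqrt{h+1}},\qquad\rho=\frac1{\eta\|A\|^2}.$$
Put $\hat\lambda_t=\lambda_{t+1}+\rho A(x_{t+1}-x_t)$. Then $B^T\hat\lambda_t\in\partial g(y_{t+1})$ and
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R(x_t,y_{t+1},\hat\lambda_t)\le\frac{25(\Psi_1-F^*)}{\eta T}.$$
Hence a uniformly chosen iterate has $\mathbb E\mathcal R\le\varepsilon^2$ at expected cost
$$O\Big(n\log n+\Gamma(n,m)\,\frac{\kappa_AL(\Psi_1-F^*)}{\varepsilon^2}\log^{3/2}n\Big).$$

*Proof.* See Appendix G.

## V. Conclusion and Future Work

For high-dimensional smooth nonconvex finite sums with uniform sampling, we determined the cost of snapshot and table methods as a function of their memory, up to logarithms. With snapshots, the factor $n^{2/3}$ cannot be improved below $n^{1/3}d$ bits. Above that threshold it decreases like $M^{-1/4}$ until it reaches $\sqrt n$.

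The results do not cover $d\le n$ or sampling without replacement, and we do not claim that the dependence on $\kappa_A$ is optimal. They also leave room for momentum to help locally or under additional smoothness.

## Appendix A. Proof of Lemma 1

Multiply the Gaussian vectors by $\sqrt d$, so that the pairs $D_j=(\zeta_j,\xi_j)$ are standard Gaussian. Write $D=(D_j)_j$ and $D_J=(D_j)_{j\in J}$. For vector-valued functions of $D$, let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ denote the $L^2$ norm and inner product.

**Step 1: insert idle steps.** Run $2N$ steps, each of which draws an index and a fair coin. On heads, perform the next update of the original process, unless $N$ updates have already been made. On tails, do nothing. Append the number of updates to the state. The logarithm of the number of states is then
$$s=\ln((N+1)|\mathcal S|).$$
Output $U$ if $N$ updates were made, and $0$ otherwise.

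The event that $N$ updates are made has probability at least $1/2$. It is independent of $D$ and of the sequence of indices supplied to the original process. It therefore suffices to analyze this slowed process, at the loss of a factor $2$. We keep the notation $W_t,j_t$ for it.

**Step 2: bound the effect of one observation.** Let $W$ be any function of $D$ with values in the state space, and let $J\subseteq[\nu]$. Put $\mathcal W=(W,D_{J^c})$. For $j\in J$, let $O_j$ be the observation (5) of $D_j$ in state $W$, and let $e_j=\mathbb E[\zeta_j\mid\mathcal W,O_j]$. We claim that
$$\frac1\nu\sum_{j\in J}\|e_j\|_2^2\le\alpha:=\frac{6s}\nu+6+\frac{3d}{K^2}.\tag{8}$$

Let $\mathbb Q$ be the product of the laws of $\mathcal W$ and $D_j$. Under $\mathbb Q$, the conditional law of $\zeta_j$ given $(\mathcal W,O_j)$ is Gaussian. Its covariance is at most $I$, and its mean is
$$\bar\zeta=P_X\zeta_j+\frac a{1+a^2}P_{X^\perp}(\xi_j+a\zeta_j).$$
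Under $\mathbb Q$ and given $\mathcal W$, the vector $\bar\zeta$ is centered Gaussian. Its covariance is at most $I$ and has trace at most $2+d/K^2$.

Regard $e_j$ as a fixed function of $(\mathcal W,O_j)$. Use the Gaussian moment generating function and the inequality $\frac13\langle e_j,\bar\zeta\rangle\le\frac19\|e_j\|^2+\frac14\|\bar\zeta\|^2$. They give
$$\ln\mathbb E_{\mathbb Q}\exp\Big(\tfrac13\langle e_j,\zeta_j\rangle-\tfrac16\|e_j\|^2\Big)\le\ln\mathbb E_{\mathbb Q}\,e^{\|\bar\zeta\|^2/4}\le1+\frac d{2K^2}.$$

Now apply the entropy inequality $\mathbb E_{\mathbb P}G\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^G$. Under the true law, $\langle e_j,\zeta_j\rangle_2=\|e_j\|_2^2$. Hence
$$\tfrac16\|e_j\|_2^2\le I(D_j;\mathcal W)+1+\frac d{2K^2}.$$
Since the $D_j$ are independent,
$$\sum_{j\in J}I(D_j;\mathcal W)\le I(D_J;\mathcal W)=I(D_J;W\mid D_{J^c})\le s .$$
This proves (8).

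**Step 3: condition on the future.** Put $S_J=\sum_{j\in J}\zeta_j$ and
$$F(W,J)=\big\|\mathbb E[S_J\mid W,D_{J^c}]\big\|_2^2 .$$
Let $J_t=[\nu]\setminus\{j_{t+1},\dots,j_{2N}\}$, where idle steps are included. For fixed indices and coins, $W_t$ is a function of $D$. Let $F_t$ be the average of $F(W_t,J_t)$ over all indices and coins. We have $F_0=0$, because $W_0$ depends only on the masks.

Fix the indices and coins of all steps other than $t$. This fixes the function $W=W_{t-1}$ and the set $J=J_t$. The index $j=j_t$ is still uniform, and its coin is still fair.

If $j\notin J$, then $J_{t-1}=J$ and $W_t$ is a function of $\mathcal W$. Jensen's inequality gives $F(W_t,J_t)\le F(W_{t-1},J_{t-1})$.

If $j\in J$, then $J_{t-1}=J\setminus\{j\}$. Set
$$V=\mathbb E[S_J\mid\mathcal W],\qquad V_j=\mathbb E[S_J\mid\mathcal W,O_j].$$
On tails, $F(W_t,J)=\|V\|_2^2$. On heads, $F(W_t,J)\le\|V_j\|_2^2$. Also, $O_j$ is a function of $(W,D_j)$, so
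$$F(W,J\setminus\{j\})\ge\|V_j-e_j\|_2^2 .$$
We have $\|V_j\|_2^2-\|V\|_2^2=\|V_j-V\|_2^2$ and $\langle V,e_j\rangle_2=\langle V,\zeta_j\rangle_2$. The increment, averaged over the coin, is therefore at most
$$\begin{aligned}
\tfrac12\|V_j\|_2^2+\tfrac12\|V\|_2^2-\|V_j-e_j\|_2^2
&=-\tfrac12\|V_j-V\|_2^2+2\langle V_j-V,e_j\rangle_2+2\langle V,\zeta_j\rangle_2-\|e_j\|_2^2\\
&\le\|e_j\|_2^2+2\langle V,\zeta_j\rangle_2 .
\end{aligned}$$
The negative square, which comes from the idle step, absorbs the cross term.

Since $\sum_{j\in J}\langle V,\zeta_j\rangle_2=\|V\|_2^2$, averaging over $j$ and using (8) gives
$$F_t-F_{t-1}\le\alpha+\frac2\nu\,\mathbb EF(W_{t-1},J_t)\le\alpha+\frac4\nu F_t .$$
The last inequality holds because $W_t=W_{t-1}$ on tails.

Sum over $t$ and use $2N\le\nu/8$. This gives $\max_tF_t\le2N\alpha+\frac12\max_tF_t$, so $F_{2N}\le4N\alpha$. Finally, $J_{2N}=[\nu]$. By Cauchy–Schwarz and Step 1, the expectation in the lemma is at most $4\sqrt{N\alpha/d}$ in the original scaling. Since $4\sqrt6<10$, the lemma follows. ∎

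## Appendix B. Proof of Lemma 2

**Smoothness.** The function $\omega$ has a bounded Hessian. On $\mathcal G$, the functions $\Phi$ and $\Xi_j$ therefore have $C$-Lipschitz gradients. Their values and gradients vanish at $0$, so they are $O(\|x\|^2)$ and $O(\|x\|)$ respectively. By the product rule, multiplication by $\chi(\|x\|/(16\Lambda))$ preserves a $C$-Lipschitz gradient.

Each $G_{q,j}$ is supported in the unit ball about $q$, and its Hessian has norm at most $C(1+\kappa)$. These balls have disjoint interiors. Since $\kappa\ge1/25$, every component has a $C\kappa$-Lipschitz gradient.

**A gradient bound.** We show that
$$\|x-q^*\|\ge\tfrac12\quad\Longrightarrow\quad\|\nabla f(x)\|\ge2^{-11}.\tag{9}$$
We have $\|\nabla\Phi\|\le\Lambda$ and $0\le\Phi\le\Lambda\|x\|$. So for $\|x\|\ge8\Lambda$,
$$\|\nabla f(x)\|\ge\|x\|-4\Lambda\ge\|x\|/2.\tag{10}$$

For $\|x\|\le8\Lambda$, the outer cutoff equals $1$. The shift by $\gamma$ changes the gradient by at most $2\gamma\sqrt H\le2^{-12}$. Let $G_q$ be the mean of $G_{q,j}$ over $j$. It suffices to show that $\nabla b-\sum_q\nabla G_q$ has norm at least $3\cdot2^{-12}$.

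The mean tilt has gradient norm at most $4.4\delta$, and the kick has gradient norm at most $2^{-8}$. Also, $|\psi_\ell'(s)|\ge\min\{1,\operatorname{dist}(s,\{0,Z_\ell\})\}$. If $x$ is at distance at least $1/2$ from every vertex, then $\|\nabla b(x)\|\ge1/2$. The required norm is then at least $0.2$.

Otherwise, $x=q+u$ with $\|u\|<1/2$ and $q\ne q^*$. Let $\ell$ be the level used in (6), and put $u_k=\langle w_k,u\rangle$. Then
$$\nabla b(x)=(I-\Pi)u+\sum_{\epsilon_k=1}u_kw_k-\sum_{\epsilon_k=0}|u_k|w_k,$$
and the mean tilt has gradient $\delta p_\ell$. Consequently,
$$\|\nabla b(x)-\delta p_\ell\|\ge\|u-\delta p_\ell\|-2\delta\|\Pi p_\ell\|.$$
There are two cases.

- If $\|u-\delta p_\ell\|\ge\delta/8$, the required norm is at least $2^{-7}-2^{-11}-2^{-8}$.
- If $\|u-\delta p_\ell\|<\delta/8$, the kick has gradient $2^{-10}w_\ell$. The $w_\ell$-coordinate of $\nabla b-\nabla G_q$ is then at most $-|u_\ell|+2^{-12}-2^{-10}\le-3\cdot2^{-12}$.

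This proves (9).

On the ball $\|x-q^*\|\le1/2$, we have $\nabla f(x)=x-q^*$. Since $f$ is coercive, its only critical point $q^*$ is its minimizer.

**Function values.** We have $\min\psi_\ell=-(Z_\ell-1)$, and these minima sum to $-2K$ in each block. Also $f\ge b-0.07$ everywhere, and $|f-b|\le0.1$ for $\|x\|\le8\Lambda$. Thus $|f^*+2RK|\le0.1$ and $f(0)-f^*\le3RK$. This completes (i).

For (ii), note that $\psi_\ell\le(\psi_\ell')^2/2$, so $b\le\|\nabla b\|^2/2$. For $\|x\|\le8\Lambda$, we also have $\|\nabla f-\nabla b\|\le1$. Combining these facts with (10) gives
$$f-f^*\le2\|\nabla f\|^2+2RK+3$$
everywhere. By (9), this proves (ii) outside the ball of radius $1/2$ about $q^*$. Inside that ball, $f-f^*=\frac12\|\nabla f\|^2$.

Under the hypothesis of (iii), $\|x-q^*\|\ge1$, so (9) applies. If $\|x\|\ge16\Lambda$, then $f(x)>0$. Otherwise,
$$f(x)\ge b(x)-0.07\ge-RK-H\gamma^2/2-0.07 .$$
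In both cases, $f(x)-f^*\ge RK/2$. ∎

## Appendix C. Proof of Lemma 3

Give each stage its own independent stream of uniform pairs $(j,\pm)$. The sequence actually consumed is again independent and uniform, and it is independent of the instance and the seed. Drive the true run with that same sequence.

**(i)** Fix a level $k$. The points named in stages $1,\dots,k$ are computed without $w_k,\dots,w_H$. Indeed, $w_k$ first appears in the reply that completes stage $k$. If $k=\ell_r$, these points are also computed without the masks $\xi_{r,j}$.

Given $w_1,\dots,w_{k-1}$, the vector $w_k$ is uniform on the unit sphere of their orthogonal complement. Consider one of these named points with norm less than $16\Lambda$. By Chebyshev's inequality, its inner product with $w_k$, or with one of these masks, exceeds $\gamma$ in absolute value with probability at most
$$\frac{(16\Lambda)^2}{\gamma^2(d-H)} .$$
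There are at most $nH+1$ points and $H(1+\nu)$ vectors, and $\Lambda\le3H$. For $d\ge(nH)^C$, all points are therefore blind with probability at least $0.99$.

On $\mathcal G$, every term omitted from $f^{[\ell]}$ vanishes at a blind point, together with its gradient. For $\Phi$ and $\Xi_j$, this follows from the definitions. An omitted $G_{q,j}$ has $\langle w_k,q\rangle\ge2$ for some $k\ge\ell$, so a blind point lies outside its support. The two runs thus agree by induction.

**(ii)** Let $\ell$ be a short level of block $r$. Write $\theta=\theta_\ell$, $\zeta_j=\zeta_{\ell,j}$ and $\xi_j=\xi_{r,j}$.

*An auxiliary run.* Start from the method's state at the beginning of stage $\ell$. Answer sample calls using $f^{[\ell]}$ with the kick at $q^\ell$ removed, and never advance the stage. Enter an absorbing dead state if the method stops or makes a full call.

Start in the dead state if stage $\ell$ is not reached. For a snapshot method, also start there if an earlier short stage of this block contained a full call.

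Let $U_t$ be the unit vector in the direction of $x_t-q^\ell$, where $x_t$ is the $t$-th point named. Set $U_t=0$ if this difference is zero or the state is dead.

Suppose that $\mathcal G$ holds and stage $\ell$ is $N$-cheap. The auxiliary run then agrees with the staged run until the passing point is named. That point satisfies $\|(x_t-q^\ell)/\delta-\theta\|\le0.34$. Hence $\langle U_t,\theta\rangle\ge1/2$ for some $t\le N$.

Now freeze the state as soon as it names a point with $\langle U_t,\theta\rangle\ge1/2$. After $N$ steps, let $U$ be this vector if the state is frozen, and $0$ otherwise. Then
$$\tfrac12\,\mathbb P(\mathcal G\text{ holds and stage }\ell\text{ is }N\text{-cheap})\le\mathbb E\langle U,\theta\rangle.\tag{11}$$

*Applying Lemma 1.* Condition on all underlying random variables except $(\zeta_j,\xi_j)_j$ and the indices $j$ in the stream of stage $\ell$. In particular, condition on $\theta$, the seed and the signs.

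The initial state is then a function of $(\xi_j)_j$, because earlier stages do not use $Y_{\ell,j}$. Whenever the state is alive, the archive is fixed. It is either empty or equal to the archive at the end of stage $\ell_r$, and no stage up to $\ell_r$ uses $\xi_j$.

Consider a sample call at $x$, and let $X=\operatorname{span}(x,q^\ell)$. Apart from conditioned quantities, the reply depends only on $P_X\zeta_j$, $P_X\xi_j$ and the vector
$$\delta\kappa\,\chi(\|x-q^\ell\|)\,\zeta_j\ \pm\ \kappa\,\chi\Big(\frac{\|x\|}{16\Lambda}\Big)\,\partial_2\omega\big(z,\langle\xi_j,x\rangle\big)\,\xi_j,\qquad z=\langle w_{\ell_r},x\rangle .$$
If $\|x-q^\ell\|\ge1$, take $a=0$. Otherwise $z>K$, the outer cutoff equals $1$, and $\partial_2\omega=z$. The vector is then $\pm\kappa z(\xi_j+a\zeta_j)$ with
$$a=\pm\delta\chi(\|x-q^\ell\|)/z,\qquad|a|\le1/K .$$
In both cases the reply can be computed from (5). The freezing rule and the output $U$ are functions of the state, since $\theta$ is fixed.

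Lemma 1 therefore applies with at most $2^{Md}+1$ states. For our range of $d$, it gives
$$\frac1\kappa\,\mathbb E\Big\langle U,\sum_j\zeta_j\Big\rangle\le\frac{10}\kappa\sqrt{5N(K^{-2}+M/n)}\le10\sqrt{5c_1}.\tag{12}$$

*Removing the conditioning.* The Gaussian vector $\theta'=\theta-\kappa^{-1}\sum_j\zeta_j$ is uncorrelated with every $Y_{\ell,j}=\theta+\kappa\zeta_j$. It is therefore independent of that family. The unfrozen auxiliary run uses $\theta$ and the $\zeta_j$ only through the $Y_{\ell,j}$. Hence $\theta'$ is independent of $U_1,\dots,U_{N+1}$, and
$$\mathbb E\langle U,\theta'\rangle\le\Big(\sum_{t\le N+1}\mathbb E\langle U_t,\theta'\rangle^2\Big)^{1/2}\le\sqrt{\frac{(N+1)(1+\nu/\kappa^2)}d}.\tag{13}$$
For a small $c_1\le1$ and $d\ge(nH)^C$, the bounds (12) and (13) sum to at most $0.005$. Together with (11), this proves (ii). ∎

## Appendix D. Proof of Theorem 1

**Parameters.** Let $\bar M=\max\{M,n^{1/3}\}$ for snapshot methods and $\bar M=M$ for table methods. Then $\Gamma=n^{3/4}\bar M^{-1/4}$ or $\Gamma=n\bar M^{-1/2}$, respectively. Choose
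$$K=\Big\lceil\sqrt{n/\bar M}\,\Big\rceil,\qquad\kappa=\frac{\bar M\Gamma}{25n},\qquad N_0=\frac{c_1\kappa^2n}{2\bar M}=\frac{c_1\kappa\Gamma}{50}.$$
In both models,
$$\frac1{25}\le\kappa\le\frac{\sqrt n}{25},\qquad\kappa K\le\sqrt n,\qquad N_0\le\frac n{32},\qquad K^{-2}+\frac Mn\le\frac{2\bar M}n .$$
For snapshot methods, we also have $KN_0\le n$. Lemma 3 applies with $N=\lfloor N_0\rfloor$.

Let $R$ be the largest even integer not exceeding $c_2\Theta/(\kappa K)$, where $c_2$ is small. The assumption $\Theta\ge C\sqrt n$ gives $R\ge2$ and $R\kappa K\ge c_2\Theta/2$. Also $H\le\Theta$, so $d$ is large enough for Lemmas 2 and 3.

**Cost of a block.** We claim that a completed block with fewer than $K/2$ cheap stages costs at least $KN_0/2$.

For a table method, every completed short stage that is not cheap costs at least $\min\{n,N+1\}\ge N_0$. For a snapshot method, a full call in a short stage of the block costs $n\ge KN_0$. If there is no such call, every short stage that is not cheap again costs at least $N_0$. This proves the claim.

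**Total cost.** By Lemma 3(ii) and Markov's inequality, the probability that $\mathcal G$ holds and more than $RK/8$ stages are cheap is at most $0.08$. So, with probability at least $0.9$, the event of Lemma 3(i) holds and at most $R/4$ blocks contain $K/2$ or more cheap stages.

On this event, completing the first $R/2$ blocks costs at least
$$\frac{RKN_0}8\ge\frac{c_1c_2}{800}\,\Gamma\Theta .$$
Take $c_0<c_1c_2/800$. The method's budget is then below this cost, and hence below the cutoff $nH$. Its output is thus a blind point named in a stage $\ell\le H/2$, and Lemma 2(iii) applies to it.

By averaging, there is a fixed instance in $\mathcal G$ on which the conclusions of Lemma 2(iii) hold for $\hat x$ with probability at least $0.9$.

**Scaling.** Let $L_0=C\kappa$ be the smoothness bound of Lemma 2. Replace each component by $(Ls^2/L_0)f_{j,\pm}(x/s)$, which is $L$-smooth. A method for the scaled instance gives one for the original instance with the same memory and cost.

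For (i), take $s=2^{12}\varepsilon L_0/L$. The output then has gradient norm at least $2\varepsilon$. The initial gap is at most $CR\kappa K\varepsilon^2/L$, which is at most $\Delta$ for small $c_2$.

For (ii), choose $s$ so that $3RKLs^2/L_0=\Delta$. The output then has gap at least $\Delta/6$. By Lemma 2(ii), the PL constant is at least $L/(CR\kappa K)$, which is at least $\mu$ for small $c_2$. ∎

## Appendix E. Proof of Lemma 4

**Variance.** A table is used once, and its indices do not affect the iterates before that use. By symmetry, $\mathcal I_t$ is therefore a uniform $4^k$-subset of $[n]$, independent of the indices entering earlier estimators. The new errors introduced in rules 2 and 3 are thus martingale differences.

The error $v_t-\nabla f(x_t)$ is a sum of these new errors. They occur at $t$ and at the times obtained by repeatedly clearing its lowest nonzero binary digit, ending at a multiple of $2^h$. Their second moments add.

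Write $u_t=x_{t+1}-x_t$. The new error from table $k$ at time $s$ has second moment at most
$$4^{-k}L^2\,\mathbb E\|x_s-x_{s-2^k}\|^2\le2^{-k}L^2\sum_{s-2^k\le t<s}\mathbb E\|u_t\|^2 .$$
It enters at most $2^k$ estimators. For fixed $k$, these time intervals are disjoint. Each table therefore contributes at most $L^2\sum_{t<T}\mathbb E\|u_t\|^2$.

An error from rule 2 has second moment at most $P^{-1}L^2\sum\mathbb E\|u_t\|^2$, where the sum runs over the earlier steps of its epoch. Each of the $P$ estimators in that epoch contains at most one such error. Rule 2 thus contributes at most as much as one table. This proves the variance bound.

**Cost.** In both versions $4^h\le m$, so $4^k\le m_k/2$ for $k<h$. Filling table $k$ takes at most $2m_k$ calls in expectation. Finding its matches takes at most $2\cdot4^kn/m_k$ calls in expectation. Each operation occurs once every $2^{k+1}$ iterations.

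Apart from an initial $O(n\log n)$, the tables therefore cost at most
$$\sum_{k<h}\Big(\frac{m_k}{2^k}+\frac{2^kn}{m_k}\Big)\le3h\sqrt n+\frac{(2^h-1)n}m$$
per iteration. Full calls add $n/P$. Rule 2, which occurs only in the snapshot version, adds $P^2/2^h$.

Substituting the parameters bounds the total by $C\,\Gamma(n,m)+3h\sqrt n$. Since $\sqrt n\le\Gamma(n,m)$ and $h=O(\log n)$, the cost bound follows. The storage bound follows from $m_k\le m$. ∎

## Appendix F. Proof of Theorem 2

Rescale so that $L=\varepsilon=1$ and $\Delta=\Theta$. Use the gradient iteration of Remark 2 with
$$x_0=0,\qquad\eta=\frac1{4\sqrt{h+1}},\qquad T=\lceil100\Theta/\eta\rceil .$$
Output a uniformly chosen $x_t$ with $t<T$.

**Rounding.** First allow an unbounded range, but round every stored vector to a grid of mesh $(nd\Theta)^{-C}$. Let $v_t$ be the exact estimator along the resulting iterates. Then
$$x_{t+1}=x_t-\eta(v_t+r_t),\qquad\|r_t\|\le0.1,$$
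and Lemma 4 still applies. With $u_t=x_{t+1}-x_t$, smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\Big(\frac1{2\eta}-\frac12\Big)\|u_t\|^2+\eta\|v_t-\nabla f(x_t)\|^2+\eta\|r_t\|^2 .$$
Summing and applying Lemma 4 yields
$$\frac\eta2\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2+\frac1{4\eta}\sum_{t<T}\mathbb E\|u_t\|^2\le\Theta+\frac{\eta T}{100}\le\frac{\eta T}{50}.\tag{14}$$
Hence $\mathbb P(\|\nabla f(\hat x)\|>1)\le0.04$.

**Range.** By (14) and Markov's inequality, with probability at least $0.9$, all $x_t$ and $v_t$ have norm at most $(n\Theta)^C$. By Assumption 1, a bound of the same form holds for all differences $\nabla f_i(x_t)-\nabla f_i(x_s)$.

The table entries themselves may be large. Store their coordinates modulo a multiple of the mesh that is of order $(nd\Theta)^C$ and exceeds four times this bound. The differences needed in (3) are then recovered correctly.

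Each stored number thus needs $O(\log(nd\Theta))$ bits. The whole state, including indices and counters, needs $O(md\log^2(nd\Theta))$ bits.

**Cost.** Take $m=\lfloor M/(C\log^2(nd\Theta))\rfloor$. Then $\Gamma(n,m)\le C\,\Gamma(n,M)\log(nd\Theta)$. Stop if the cost would exceed ten times the expected-cost bound of Lemma 4. The cost is then as stated, and the total failure probability is at most $0.04+0.1+0.1<1/3$. ∎

## Appendix G. Proof of Theorem 3

Write
$$u_t=x_{t+1}-x_t,\quad\pi_t=\lambda_{t+1}-\lambda_t,\quad e_t=v_t-\nabla f(x_t),\quad\dot v_t=v_t-v_{t-1},\quad Q=\eta^{-1}I-\rho A^TA .$$
Then $0\preceq Q\preceq\eta^{-1}I$. The updates (4) and Assumption 3 give
$$B^T\hat\lambda_t\in\partial g(y_{t+1}),\qquad A^T\lambda_{t+1}=v_t+Qu_t,\qquad\pi_t\in\operatorname{Im}A.\tag{15}$$

**Descent.** For $t\ge1$, we have $B(y_{t+1}-y_t)=-(\pi_t-\pi_{t-1})/\rho-Au_t$. Monotonicity of $\partial g$ therefore gives
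$$\big\langle\pi_t+\rho A(u_t-u_{t-1}),\ (\pi_t-\pi_{t-1})/\rho+Au_t\big\rangle\le0 .$$
Substitute $A^T\pi_t=\dot v_t+Q(u_t-u_{t-1})$ and complete squares. This yields
$$E_t-E_{t-1}+\|u_t-u_{t-1}\|_Q^2\le2\|\dot v_t\|\|u_t\|.\tag{16}$$
The same identity, with $1/(\rho\sigma_A)=\kappa_A\eta$, gives
$$\|\pi_t\|^2/\rho\le2\kappa_A\eta\|\dot v_t\|^2+2\kappa_A\|u_t-u_{t-1}\|_Q^2.\tag{17}$$
One iteration changes $\mathcal L_\rho$ by at most
$$-\Big(\frac1{2\eta}-\frac L2\Big)\|u_t\|^2+\|e_t\|\|u_t\|+\frac{\|\pi_t\|^2}\rho .$$
Add $4\kappa_A$ times (16) and twice (17) to obtain
$$\Psi_{t+1}-\Psi_t\le-\frac{E_t}2+\frac L2\|u_t\|^2+\|e_t\|\|u_t\|+4\kappa_A\eta\|\dot v_t\|^2+8\kappa_A\|\dot v_t\|\|u_t\|.\tag{18}$$

**Lower bound on the potential.** Choose $z$ with $Az=-\pi_t/\rho$ and $\|z\|^2\le\kappa_A\eta E_t$. The pair $(x_{t+1}-z,y_{t+1})$ is feasible. By smoothness and (15),
$$\mathcal L_\rho(x_{t+1},y_{t+1},\lambda_{t+1})\ge F^*-\Big(\|e_t\|+\frac2\eta\|u_t\|\Big)\|z\|-\frac L2\|z\|^2\ge F^*-\frac\eta2\|e_t\|^2-3\kappa_AE_t .$$
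Thus $\Psi_{t+1}\ge F^*+E_t-\frac\eta2\|e_t\|^2$. Since $e_0=0$, we have $E_0\le\Psi_1-F^*$.

**Summation.** Put $\beta=\sqrt{h+1}$ and $\Sigma=\sum_{t=0}^T\mathbb E\|u_t\|^2$. Lemma 4 gives
$$\sum_{t\le T}\mathbb E\|e_t\|^2\le\beta^2L^2\Sigma,\qquad\sum_{t=1}^T\mathbb E\|\dot v_t\|^2\le9\beta^2L^2\Sigma .$$
Sum (18) over $t=1,\dots,T$ and take expectations. By Cauchy–Schwarz, its positive terms, together with $\frac\eta2\mathbb E\|e_T\|^2$, total at most
$$26\kappa_A\beta L\,\Sigma\le0.13\sum_{t=0}^T\mathbb EE_t .$$
It follows that $\sum_{t=0}^T\mathbb EE_t\le5(\Psi_1-F^*)$.

Finally, $A^T\hat\lambda_t=v_t+u_t/\eta$ and $Ax_t+By_{t+1}-c=-\pi_t/\rho-Au_t$. These identities imply
$$\mathcal R(x_t,y_{t+1},\hat\lambda_t)\le2\|e_t\|^2+4E_t/\eta .$$
Summing over $t$ gives
$$\sum_{t=1}^T\mathbb E\mathcal R\le\frac5\eta\sum_{t=0}^T\mathbb EE_t\le\frac{25(\Psi_1-F^*)}\eta .$$
The cost bound follows from Lemma 4. ∎
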